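# A Short Consistency Proof for Bezier Curve Fitting on Random Dot Product Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

When the latent vectors of a random dot product graph lie on a Bezier curve, the curve and the positions of the vertices along it can be estimated by least squares from a spectral embedding. The main theorem of *Classification and Regression on Random Dot Product Graphs* asserts that this estimator is consistent. That statement is false as printed, for two independent reasons: the loss does not determine the time scale, and the polynomial continuation of the curve may cross the curve. We give a three-step compactness proof of the corrected theorem. Every minimizer recovers the curve up to an affine change of time. If the continuation does not return to the curve, dividing the fitted times by their maximum gives the full original conclusion. Counterexamples show that neither correction can be dropped. With a length penalty, the original conclusion holds for returning curves too.

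*Keywords:* latent structure models, random dot product graph, Bezier curves, least squares

# 1 Introduction

Many network models explain edges by unobserved positions of the vertices. In the random dot product graph (RDPG) of Young and Scheinerman [16], the expected weight of an edge is the inner product of two latent vectors. These vectors are estimated by the adjacency spectral embedding (ASE) [10], which Lyzinski et al. [8] showed to be uniformly consistent. Athreya et al. [3] introduced the latent structure model (LSM), in which the vectors lie on a curve, and established efficient estimation when the curve is known. For unknown curves and manifolds, Acharyya et al. [1] and Trosset and Priebe [12] base inference on Isomap. Outside network analysis, Delattre and Fischer [6] and Warren et al. [15] recover curves by controlling their length, following Kégl et al. [7].

The manuscript [2] instead fits a Bezier polynomial by least squares, with no bound on its length or coefficients. Its Theorem 2, on which its likelihood and regression results rest, states that the fitted coefficients and all fitted times are consistent. The argument given there is the only one we know of, and it has two gaps. Its Lemma 1 asserts without proof that the largest residual vanishes, although least squares directly controls only the sum of squares. Its last step concludes that an upper bound tends to zero because the quantity being bounded does.

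No proof of the literal statement exists, because it has counterexamples. Our contribution is to correct it and to prove the corrected statement simply. The main obstacle is that the fitted coefficients need not be bounded. However, a curve of degree $R$ passes through a ball at most $2R$ times, and each passage, reparameterized over $[0,1]$, does have bounded coefficients. One of these passages must converge to a piece of the true curve. We use no result of [2], and we give short proofs of the two facts that it imports: consistency of the ASE and uniqueness of the parameterization.

Section 2 gives the model and the theorems, Section 3 the counterexamples, and Section 4 the application to regression. Section 5 discusses the scope of the proof. All proofs are in the Appendix.

# 2 Setup and Methodology

## 2.1 Notation and Scope

We write $|\cdot|$ for the Euclidean norm. For matrices, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_{2,\infty}$ the largest row norm. The dimension $d$ and degree $R$ are fixed, and $n\to\infty$. As in [2], the sparsity factor is 1.

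Let $\mathcal P$ be the space of polynomial maps $\mathbb R\to\mathbb R^d$ of degree at most $R$, with norm $\|q\|_\infty=\max_{[0,1]}|q|$. This space is finite-dimensional. Thus bounded sequences have convergent subsequences, and convergence in $\mathcal P$ is equivalent both to convergence of coefficients and to uniform convergence on bounded sets.

A map $p\in\mathcal P$ with $p(0)=0$ has the Bezier form

$$p(t)=\sum_{r=1}^R\binom Rr t^r(1-t)^{R-r}\,b_r .$$

Let $b$ have rows $b_r^\top$. For times $t_1,\dots,t_n$, let $T_{ir}=\binom Rr t_i^r(1-t_i)^{R-r}$. The matrices $\hat b$ and $\hat T$ are formed likewise from a fitted curve $\hat p$ and fitted times $\hat t_i$.

## 2.2 Definitions and Models

**Definition 1** (Bezier LSM [2, 3]). Let $p\in\mathcal P$ be injective on $[0,1]$, with $p(0)=0$ and $p(s)^\top p(t)\in[0,1]$ for $s,t\in[0,1]$. Put $\mathcal C=p([0,1])$. Assume that $R$ is minimal: no Bezier curve of degree less than $R$ starting at the origin has image $\mathcal C$.

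Let $F$ be a distribution with support $[0,1]$. Draw $t_1,\dots,t_n$ independently from $F$, and let $X=Tb$ have rows $x_i^\top=p(t_i)^\top$. We write $A\sim\mathrm{LSM}(p,F)$ if $A$ is symmetric and hollow and, given $X$, its entries above the diagonal are independent with means $x_i^\top x_j$.

*Remark 1.* The restrictions on $p$ are those of [2], in its Section 2.3 and its proof of Theorem 2. That paper also requires $F$ to have a density bounded away from zero. We need only full support.

**Definition 2** (ASE [10]). Let $\Lambda$ be the diagonal matrix of the $d$ largest eigenvalues of $A$, and let $V$ hold corresponding orthonormal eigenvectors. The ASE is $\hat X=V|\Lambda|^{1/2}$, with rows $\hat x_i^\top$.

The only property of the embedding that our main theorem uses is

$$\|\hat XW-X\|_{2,\infty}\xrightarrow{p}0\quad\text{for some }W=W_n\in\mathbb O(d).\tag{1}$$

This is a weak form of Theorem 1 of [2], which is quoted there from [8]. The result in [8] concerns Bernoulli graphs of rank $d$. The following version has a slower rate and a much shorter proof. It also allows Poisson weights and repeated eigenvalues.

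**Theorem 1** (Consistency of the ASE). *Let $A\sim\mathrm{LSM}(p,F)$. If $\mathcal C$ spans $\mathbb R^d$ and $\mathbb E[A_{ij}^4\mid X]$ is bounded by a constant, then $\|\hat XW-X\|_{2,\infty}=O_P(n^{-1/4})$ for some $W\in\mathbb O(d)$.*

**Definition 3** (Fit). A *fit* is a pair $(q,s)$ with $q\in\mathcal P$, $q(0)=0$ and $s\in[0,1]^n$. Its loss is

$$L(q,s)=\sum_{i=1}^n|\hat x_i-q(s_i)|^2 .$$

The fit is *projected* if each $s_i$ minimizes $|\hat x_i-q(\cdot)|$ over $[0,1]$. Every minimizer of $L$ is projected.

**Definition 4** (Non-returning curve). The curve $p$ is *non-returning* if $p(u)\notin\mathcal C$ for $u>1$ and $p(u)\ne0$ for $u<0$.

*Remark 2.* If $b_1,\dots,b_R$ are linearly independent, then $t$ is a linear function of $p(t)$, so $p$ is non-returning. This is the generic case when $R\le d$. It includes every curve in Definition 1 with $R\le2$.

## 2.3 Main Results

Theorem 2 of [2] asserts that minimizers of $L$ satisfy

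$$\|T-\hat T\|_{2,\infty}\xrightarrow{p}0\qquad\text{and}\qquad\|b-\hat bW\|_F\xrightarrow{p}0.\tag{2}$$

We add one step to the estimator. Given a fit $(\hat p,\hat t)$, put $m=\max_i\hat t_i$. The *rescaled fit* is $(\hat p(m\,\cdot),\hat t/m)$, or the original fit if $m=0$. Rescaling changes no fitted point, so a rescaled minimizer is still a minimizer.

**Theorem 2** (Consistency of least squares). *Let $A\sim\mathrm{LSM}(p,F)$ satisfy (1). Then minimizers of $L$ exist with probability tending to one. Let $(\hat p,\hat t)$ be any minimizers or, more generally, any projected fits with loss $o_P(n)$.*

*(a) The fitted points are consistent, and the curve is consistent up to an affine change of time:*

$$\|X-\hat T\hat bW\|_{2,\infty}\xrightarrow{p}0,\qquad\inf_{\varphi\ \mathrm{affine}}\|W^\top\hat p\circ\varphi-p\|_\infty\xrightarrow{p}0 .$$

*(b) If $p$ is non-returning, the rescaled fits satisfy (2).*

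For a non-returning curve, it follows that minimizers satisfy (2) exactly when $m\xrightarrow{p}1$. Global optimality is not needed. Each round of the alternating algorithm in [2] ends with a projection, so the theorem covers its output whenever the mean squared residual tends to zero.

For the remaining curves, (2) can be restored by a vanishing length penalty, a device used for principal curves in [15]. Write $\operatorname{len}(q)=\int_0^1|q'|$.

**Theorem 3** (Consistency for all curves). *Under the hypotheses of Theorem 1, minimizers of $L(q,s)/n+n^{-1/4}\operatorname{len}(q)$ exist and satisfy (2), whether or not $p$ is non-returning.*

# 3 Counterexamples

The assertion in [2] could refer to every minimizer or to some minimizer. Both readings are false.

**Example 1** (Rescaling is needed). In any model, if $(\hat p,\hat t)$ is a minimizer, so is $(\hat p(2\,\cdot),\hat t/2)$. For the latter, $\hat T_{iR}\le2^{-R}$ for all $i$, whereas $\max_iT_{iR}\to1$. Hence $\|T-\hat T\|_{2,\infty}\ge\frac12-o_P(1)$.

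**Example 2** (The non-returning condition is needed). Take Bernoulli edges, uniform $F$, and

$$p(t)=\left(t-\tfrac12t^2,\ \ t^3-3t^2+\tfrac{11}4t\right).$$

The first coordinate is strictly increasing on $[0,1]$, and $p'$ never vanishes. Also $\mathcal C\subset[0,\frac12]\times[0,\frac45]$, so all inner products lie in $[0,1)$. The polynomials $1,p_1,p_2,p_1^2,p_1p_2,p_2^2$ have distinct degrees, so $\mathcal C$ lies on no line or conic. Therefore it spans $\mathbb R^2$ and $R=3$ is minimal.

Every hypothesis of Theorem 2 of [2] holds. However, $p(\frac32)=p(\frac12)$, and the tangents $p'(\frac12)=(\frac12,\frac12)$ and $p'(\frac32)=(-\frac12,\frac12)$ are perpendicular. Least squares can lower the loss by assigning some vertices near this crossing to the wrong branch.

**Proposition 1.** *In Example 2, no sequence of minimizers of $L$ satisfies $\|T-\hat T\|_{2,\infty}\xrightarrow{p}0$.*

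# 4 Application to Regression

Theorems 3 and 4 of [2] pass from fitted times to likelihood estimates, and then to regression. The first passage needs regularity of the parametric family, for which we use conditions of Wald's type [14].

**Corollary 1** (Plug-in estimation). *Let $\Theta$ be a compact subset of Euclidean space. Let $f_\theta(t)$ be an identifiable family of densities, continuous and positive on $\Theta\times[0,1]$.*

*(a) If $F$ has density $f_\theta$ and (2) holds, any maximum likelihood estimate $\tilde\theta$ computed from the $\hat t_i$ satisfies $\tilde\theta\xrightarrow{p}\theta$.*

*(b) Suppose the parameters of $N$ such graphs are the rows of a matrix $Z$ of full column rank, and the response vector is $\mathcal N(Z\beta,\sigma^2I)$. Let $\hat\beta$ and $\tilde\beta$ be the least squares coefficients computed from the true and estimated parameters. Then $\tilde\beta-\hat\beta\xrightarrow{p}0$ as all graph sizes grow.*

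*Remark 3.* Since $\hat\beta\sim\mathcal N(\beta,\sigma^2(Z^\top Z)^{-1})$, large graphs alone do not give the convergence $\tilde\beta\to\beta$ stated in Theorem 4 of [2]. It does follow if one afterwards lets $N\to\infty$ with $\lambda_{\min}(Z^\top Z)\to\infty$.

# 5 Discussion

The proof of Theorem 2 uses the triangle inequality, compactness in $\mathcal P$, and one classical fact of algebra. It needs no convergence rate, density bound, curvature bound or tubular neighborhood. The proof of Theorem 1 replaces eigenvector perturbation bounds and matrix concentration by fourth moments and the eigenvector equation.

We depart from the printed statement of [2] through the rescaling and the non-returning condition, and Section 3 shows that neither can simply be omitted. Like the argument in [2], ours rests on (1). We verify (1) when $d$ is the dimension of the span of $\mathcal C$, which is part of the definition of an LSM in [3] and is assumed in [8]. We do not verify it for larger $d$, a question studied by Taing and Levin [11]. If $\mathcal C$ lies in a proper subspace, as it must when $R<d$, our results apply to the ASE taken in the dimension of its span.

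# Appendix A: Proofs of Theorems

The following uniqueness property is known; see Berry and Patterson [4] and Sánchez-Reyes [9]. We include the standard derivation from Lüroth's theorem [13]: *every field $K$ with $\mathbb R\subsetneq K\subseteq\mathbb R(t)$ equals $\mathbb R(h)$ for some rational function $h$.*

**Lemma 1.** *Let $p$ be as in Definition 1.*

*(i) For all but finitely many $\tau\in\mathbb R$, the only real solution of $p(u)=p(\tau)$ is $u=\tau$.*

*(ii) If $g\in\mathcal P$ and $g(\mathbb R)\cap\mathcal C$ is infinite, then $g=p\circ\chi$ for a nonconstant affine map $\chi$.*

*Proof.* Write $\mathbb R(p_1,\dots,p_d)=\mathbb R(h)$, so that $p=r\circ h$ with $r$ rational. Replacing $h$ by $1/(h-h(\infty))$ if necessary, assume $h(\infty)=\infty$. Since $h$ maps the Riemann sphere onto itself, a finite pole of $r$ would give a finite pole of $p$. Hence $r$ is a nonconstant polynomial. A finite pole of $h$ would now also give one of $p$, so $h$ is a polynomial.

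Like $p$, the function $h$ is injective on $[0,1]$. After an affine change, it increases there from 0 to 1. Then $r(0)=0$ and $r([0,1])=\mathcal C$, so minimality of $R$ forces $\deg h=1$. Thus there are polynomials $a_1,a_2$ in $d$ variables with

$$t\,a_2(p(t))=a_1(p(t)),\qquad a_2\circ p\not\equiv0 .$$

This proves (i) for every $\tau$ with $a_2(p(\tau))\ne0$.

For (ii), infinitely many $s$ satisfy $g(s)=p(\tau)$ for some such $\tau$. At each of them, the rational function $\chi=(a_1\circ g)/(a_2\circ g)$ satisfies $p(\chi(s))=g(s)$. Hence $p\circ\chi=g$ identically. It follows that $\chi$ is nonconstant and has no finite pole, and that $R\deg\chi=\deg g\le R$. $\square$

In the next proof, comparing the minimizer with the truth is the device used for clustering in [8]. Reparameterizing to obtain a nonconstant limit is a familiar idea from the theory of normal families [17].

*Proof of Theorem 2.* Put $y_i=W^\top\hat x_i$, $q_n=W^\top\hat p$ and $s_i=\hat t_i$. A minimizer has loss at most $L(Wp,t)\le n\max_i|y_i-p(t_i)|^2=o_P(n)$. So for all fits in the statement, with $F_n$ the empirical distribution function of the $t_i$,

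$$\varepsilon_n=\max_i|y_i-p(t_i)|+\big(L(\hat p,\hat t)/n\big)^{1/2}+\sup|F_n-F|\xrightarrow{p}0 .$$

If an error in (a) or (b) failed to vanish in probability, we could choose outcomes, for infinitely many $n$, along which it stays above a positive constant while $\varepsilon_n\to0$. It therefore suffices to take a deterministic sequence with $\varepsilon_n\to0$ and prove the conclusions along a subsequence.

**Step 1: All fitted points are accurate.** Divide $[0,1]$ into $K$ equal intervals. For some $c>0$ and all large $n$, each interval contains at least $cn$ of the $t_j$. It therefore contains one with $|y_j-q_n(s_j)|\le\varepsilon_n/\sqrt c$. Since the fit is projected, every $t_i$ in the same interval satisfies

$$|y_i-q_n(s_i)|\le|y_i-q_n(s_j)|\le2\varepsilon_n+\|p'\|_\infty/K+\varepsilon_n/\sqrt c .$$

Letting $n\to\infty$ and then $K\to\infty$ gives the first claim of (a):

$$\max_i|q_n(s_i)-p(t_i)|\to0.\tag{3}$$

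**Step 2: One piece of the fitted curve identifies $p$.** Let $M=\|p\|_\infty+1$. By (3), all $s_i$ eventually lie in $\{s\in[0,1]:|q_n(s)|\le M\}$. The polynomial $|q_n|^2-M^2$ is nonzero and has degree at most $2R$. So this set is a union of $2R$ closed intervals, allowing single points and repetitions.

Let $\psi_{n,k}$ map $[0,1]$ affinely onto the $k$th interval. Then $\|q_n\circ\psi_{n,k}\|_\infty\le M$. Along a subsequence, $q_n\circ\psi_{n,k}\to g_k$ in $\mathcal P$ for every $k$.

Each $t\in[0,1]$ is a limit of sample times $t_{i_n}$. By (3), the compact sets $g_k([0,1])$ therefore cover $\mathcal C$. One of them contains infinitely many points of $\mathcal C$, and for this $k$, Lemma 1(ii) gives $g_k=p\circ\chi$. Consequently

$$r_n:=q_n\circ\psi_{n,k}\circ\chi^{-1}\to p,$$

which completes (a).

**Step 3: The endpoints fix the time scale.** Since $p$ is nonconstant, $\psi_{n,k}$ is eventually invertible, and we may write $q_n(s)=r_n(a_n+c_ns)$. Put $s_0=t_0=0$ and $u_i=a_n+c_ns_i$ for $0\le i\le n$. Then $|r_n(u_i)|\le M$.

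The coefficients of $r_n$ converge, and the limiting coefficient of degree $R$ is nonzero. Hence the $u_i$ stay in a fixed bounded set, on which $r_n\to p$ uniformly. By (3) and $q_n(0)=0$, for any choice of indices $i_n$, every limit point $(u,t)$ of $(u_{i_n},t_{i_n})$ satisfies $p(u)=p(t)$. Assume that $p$ is non-returning, and apply this three times.

1. Take $i_n=0$. The only real zero of $p$ is 0, so $a_n\to0$.
2. Take $t_{i_n}\to\tau$, with $\tau\in(0,1]$ as in Lemma 1(i). Then $c_ns_{i_n}\to\tau$, so $c_n>0$ eventually.
3. Take $i_n$ maximizing $|u_i-t_i|$. Every limit point now has $u\ge0$, so $p(u)=p(t)$ forces $u=t$.

Thus $\max_i|c_ns_i-t_i|\to0$. Since $\max_it_i\to1$, we get $c_nm\to1$. Therefore

$$\max_i|s_i/m-t_i|\to0,\qquad q_n(m\,\cdot)=r_n(a_n+c_nm\,\cdot)\to p .$$

Each row of $T$ is a fixed Lipschitz function of $t_i$, and $b$ depends linearly on $p$. This proves (b).

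**Existence.** Fix $\eta>0$. The deterministic argument shows that, with probability tending to one, every projected fit with loss at most $L(Wp,t)$ has, after rotation, the form $(r(a+c\,\cdot),s)$ with $\|r-p\|_\infty\le\eta$ and $|r(u_i)|\le M$, where $u_i=a+cs_i$. Also $r(a)=0$. For small $\eta$, these conditions confine $(r,a,u_1,\dots,u_n)$ to a compact set, as in Step 3.

Projection does not increase the loss, so there is a minimizing sequence of such fits. At a limit point, $r(a)=0$ and the $u_i-a$ are all nonnegative or all nonpositive. Hence $u_i=a+cs_i$ for some $c$ and some $s\in[0,1]^n$. The corresponding fit attains the infimum. $\square$

The next proof substitutes the eigenvector equation into itself, an idea used in sharper forms in [5, 8].

*Proof of Theorem 1.* Let $E=A-XX^\top$. We first show that

$$\|E\|=O_P(n^{3/4}),\qquad\|EX\|_{2,\infty}=O_P(n^{3/4}),\qquad\|E\|_{2,\infty}=O_P(n^{1/2}).\tag{4}$$

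The diagonal of $E$ changes each norm by at most 1, so ignore it, and condition on $X$.

- A product $E_{ij}E_{jk}E_{kl}E_{li}$ has mean zero unless $i=k$ or $j=l$. Hence $\mathbb E\|E\|^4\le\mathbb E\operatorname{tr}E^4=O(n^3)$.
- Each row of $EX$ is a sum of independent centered vectors and has fourth moment $O(n^2)$. Hence $\mathbb E\|EX\|_{2,\infty}^4=O(n^3)$.
- Each squared row norm of $E$ has mean and variance $O(n)$. Chebyshev's inequality and a union bound give the last estimate.

Next, $X^\top X/n\to\Delta=\int pp^\top dF$. This matrix is positive definite, because $\mathcal C$ spans $\mathbb R^d$ and $F$ has full support. By Weyl's inequality, $\Lambda$ is positive definite with probability tending to one, and $\|\Lambda^{-1}\|=O_P(1/n)$. In particular, $\|\hat X\Lambda^{-1}\|=O_P(n^{-1/2})$.

The identity $\hat X=A\hat X\Lambda^{-1}$ reads

$$\hat X=XG+D,\qquad G=X^\top\hat X\Lambda^{-1},\qquad D=E\hat X\Lambda^{-1}.$$

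Here $\|G\|=O_P(1)$ and $\|D\|=O_P(n^{1/4})$. Substituting the first equation into the third gives

$$D=(EXG+ED)\Lambda^{-1},\tag{5}$$

so (4) yields $\|D\|_{2,\infty}=O_P(n^{-1/4})$.

Finally, $\Lambda=\hat X^\top\hat X=\Lambda G^\top G+\hat X^\top D$, and hence $G^\top G=I+O_P(n^{-1/4})$. By the polar decomposition, $GW=I+O_P(n^{-1/4})$ for some orthogonal $W$. The result follows from $\hat XW-X=X(GW-I)+DW$. $\square$

*Proof of Theorem 3.* Length is a norm on $\{q\in\mathcal P:q(0)=0\}$, so minimizers exist by compactness. They are projected, since the penalty does not involve $s$. Theorem 1 gives $L(Wp,t)=O_P(n^{1/2})$. Comparison with this fit shows that $L(\hat p,\hat t)=o_P(n)$ and $\operatorname{len}(\hat p)\le\operatorname{len}(p)+o_P(1)$.

Pass to a deterministic sequence as in the proof of Theorem 2. Along a subsequence, $q_n\to g$ with $g(0)=0$ and $\operatorname{len}(g)\le\operatorname{len}(p)$. By (3), $\mathcal C\subset g([0,1])$. Lemma 1(ii) gives $g=p\circ\chi$, and Lemma 1(i) shows that the closed interval $\chi([0,1])$ contains $[0,1]$.

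The length bound forces $\chi([0,1])=[0,1]$, and $g(0)=0$ then makes $\chi$ the identity. Thus $q_n\to p$. Now (3) and the uniform continuity of $p^{-1}:\mathcal C\to[0,1]$ give $\max_i|s_i-t_i|\to0$. $\square$

*Proof of Proposition 1.* We keep the notation of the proofs of Theorems 1 and 2.

**The embedding error.** We have $\mathbb E\|EX\|_F^2=O(n^2)$ and $\|E\|\|\Lambda^{-1}\|=o_P(1)$. So (5) gives $\|D\|=O_P(1)$, and then $\|ED\Lambda^{-1}\|_{2,\infty}=O_P(n^{-1/2})$. The identity $G\Lambda=X^\top XG+X^\top D$ gives $G\Lambda G^{-1}/n\xrightarrow{p}\Delta$, and hence $nG\Lambda^{-1}W\xrightarrow{p}\Delta^{-1}$. Using (5) again,

$$y_i=p_n(t_i)+n^{-1/2}(B_n\xi_i+\rho_i),\qquad\xi_i=n^{-1/2}\Delta^{-1}\sum_jE_{ij}x_j,\tag{6}$$

where $p_n=(GW)^\top p\xrightarrow{p}p$, $B_n\xrightarrow{p}I$ and $\max_i|\rho_i|=O_P(1)$.

**Errors occur in every direction.** Fix $v\in\mathbb R^2$. We claim that, with probability tending to one, every subinterval of $[\frac14,\frac34]$ of length $n^{-1/2}$ contains a $t_i$ with $|\xi_i-v|\le1$.

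Each such interval contains a cell of the grid of mesh $n^{-1/2}/2$. By a binomial tail bound, with probability tending to one all these cells contain at least $k=\lceil n^{1/4}\rceil$ sample times. Condition on the times and select $k$ vertices in one cell. From their $\xi_i$, delete the terms with $j$ among the selected vertices. This changes each $\xi_i$ by $O(n^{-1/4})$ and makes them independent.

Each remaining sum has independent centered terms of size $O(n^{-1/2})$. By the law of large numbers, its covariance is $\Delta^{-1}\Sigma(t_i)\Delta^{-1}+o_P(1)$ uniformly in $i$, where

$$\Sigma(t)=\int_0^1p(t)^\top p(s)\,\big(1-p(t)^\top p(s)\big)\,p(s)p(s)^\top\,ds .$$

This matrix is continuous and positive definite on $[\frac14,\frac34]$. By Lindeberg's central limit theorem and compactness of that interval, each sum lies within $\frac12$ of $v$ with probability at least some fixed $c>0$. The chance that some cell fails is $O(\sqrt n\,(1-c)^k)+o(1)$, which proves the claim.

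**The contradiction.** Suppose that minimizers satisfy $\|T-\hat T\|_{2,\infty}\xrightarrow{p}0$. The last column gives $\max_i|s_i-t_i|\xrightarrow{p}0$. By Theorem 2(a) and interpolation at four well-separated $s_i$, we obtain $q_n\xrightarrow{p}p$.

Let $e,e'$ be the orthonormal vectors along $p'(\frac12)$ and $p'(\frac32)$. Choose $K$ so that $\max_i|\rho_i|\le K-3$ with probability at least $\frac12$ for large $n$. Choose outcomes for which this bound holds, the claim holds for both $v=\pm4Ke'$, and the convergences above become deterministic.

By the inverse function theorem, the crossing persists: there is a point $z_n=q_n(\alpha_n)=q_n(\beta_n)$ with $(\alpha_n,\beta_n)\to(\frac12,\frac32)$. By the intermediate value theorem, there are $\tau_n\to\frac12$ with $e^\top(p_n(\tau_n)-z_n)=0$.

Apply the claim to $[\tau_n,\tau_n+n^{-1/2}]$, on which eventually $|p_n'|\le1$. By (6), for each sign some $y_i$ lies within $Kn^{-1/2}$ of $p_n(\tau_n)\pm4Kn^{-1/2}e'$. For one of the two signs, $w=y_i-z_n$ satisfies

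$$|e^\top w|\le Kn^{-1/2},\qquad|e'^\top w|\ge3Kn^{-1/2},\qquad w\to0 .$$

The two branches of $q_n$ at $z_n$ have limiting directions $e$ and $e'$. So the distance from $y_i$ to $q_n([0,1])$ is $|e'^\top w|+o(|w|)$, while its distance to $q_n([1,2])$ is at most $|e^\top w|+o(|w|)$. The second is eventually strictly smaller. Hence the minimizer $(\hat p(2\,\cdot),\hat t/2)$ is not projected, which is impossible. $\square$

*Proof of Corollary 1.* The last column of $T-\hat T$ gives $\max_i|\hat t_i-t_i|\xrightarrow{p}0$. The function $(\vartheta,t)\mapsto\log f_\vartheta(t)$ is uniformly continuous. Applying the law of large numbers on finite nets of $\Theta$ therefore gives

$$\sup_{\vartheta\in\Theta}\Big|\frac1n\sum_i\log f_\vartheta(\hat t_i)-\int_0^1f_\theta\log f_\vartheta\Big|\xrightarrow{p}0 .$$

The integral is continuous in $\vartheta$. By Jensen's inequality and identifiability, its only maximizer is $\theta$. Compactness of $\Theta$ gives (a). Part (b) follows because least squares coefficients are continuous in the design matrix at any matrix of full column rank. $\square$

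# Bibliography

[1] Acharyya, A., Agterberg, J., Trosset, M. W., Park, Y., and Priebe, C. E. (2023). Semisupervised regression in latent structure networks on unknown manifolds. arXiv:2305.02473.

[2] Anonymous (2025). Classification and regression on random dot product graphs. Manuscript dated October 17, 2025.

[3] Athreya, A., Tang, M., Park, Y., and Priebe, C. E. (2021). On estimation and inference in latent structure random graphs. *Statistical Science*, 36(1):68–88.

[4] Berry, T. G. and Patterson, R. R. (1997). The uniqueness of Bézier control points. *Computer Aided Geometric Design*, 14(9):877–879.

[5] Cape, J., Tang, M., and Priebe, C. E. (2019). Signal-plus-noise matrix models: eigenvector deviations and fluctuations. *Biometrika*, 106(1):243–250.

[6] Delattre, S. and Fischer, A. (2019). Estimation via length-constrained generalized empirical principal curves under small noise. arXiv:1911.06728.

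[7] Kégl, B., Krzyżak, A., Linder, T., and Zeger, K. (2000). Learning and design of principal curves. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 22(3):281–297.

[8] Lyzinski, V., Sussman, D. L., Tang, M., Athreya, A., and Priebe, C. E. (2014). Perfect clustering for stochastic blockmodel graphs via adjacency spectral embedding. *Electronic Journal of Statistics*, 8(2):2905–2922.

[9] Sánchez-Reyes, J. (2022). The uniqueness of the rational Bézier polygon is unique. *Computer Aided Geometric Design*, 96:102118.

[10] Sussman, D. L., Tang, M., Fishkind, D. E., and Priebe, C. E. (2012). A consistent adjacency spectral embedding for stochastic blockmodel graphs. *Journal of the American Statistical Association*, 107:1119–1128.

[11] Taing, R. and Levin, K. (2026). On the effect of misspecifying the embedding dimension in low-rank network models. arXiv:2601.06014.

[12] Trosset, M. W. and Priebe, C. E. (2026). Learning submanifolds for subsequent inference on random dot product graphs, Part 1: Theory. arXiv:2609.19357.

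[13] van der Waerden, B. L. (1991). *Algebra*, Volume I. Springer, New York.

[14] Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. *Annals of Mathematical Statistics*, 20(4):595–601.

[15] Warren, A., Afanassiev, A., Kobayashi, F., Kim, Y.-H., and Schiebinger, G. (2025). Principal curves in metric spaces and the space of probability measures. arXiv:2505.04168.

[16] Young, S. J. and Scheinerman, E. R. (2007). Random dot product graph models for social networks. In *Algorithms and Models for the Web-Graph*, pages 138–149. Springer.

[17] Zalcman, L. (1975). A heuristic principle in complex function theory. *American Mathematical Monthly*, 82(8):813–817.
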